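# A dichotomy for the regularization of non-coercive quasi-variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine the constraint maps for which solvability of a monotone quasi-variational inequality is enough for Browder–Tikhonov regularization to succeed. The operators are maximal monotone and everywhere defined. The constraint map $K$ is weakly Mosco continuous, and the intersection of its values contains an unbounded sequence with weakly null directions, as is typical of obstacle problems. In a reflexive space, all regularized solutions stay bounded, for all solvable problems and all admissible noise, exactly when the problem is a variational inequality in disguise. In a Hilbert space, with quadratic regularization about an arbitrary centre, we prove a dichotomy for the best choice of regularized solutions. If the map $z\mapsto\{y: y=P_{K(y)}z\}$ is nonexpansive in the Hausdorff metric, the regularized solutions nearest to the centre approach the solution set in norm. If it is not, then for each centre in an open half-space there is a uniquely solvable problem, with exact data and a smooth convex potential, all of whose regularized solutions tend to infinity.

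**Keywords:** quasi-variational inequalities, regularization, monotone operators, Mosco convergence, multivalued nonexpansive maps.

## 1. Introduction

Let $\mathcal B$ be a real reflexive Banach space, normed so that $\mathcal B$ and $\mathcal B^*$ are locally uniformly convex. We write $\to$ for strong and $\rightharpoonup$ for weak convergence. Let $\Omega\subseteq\mathcal B$ be nonempty, closed and convex, and let $K:\Omega\rightrightarrows\Omega$ have closed convex values. For $y\in K(y)$ put
$$N(y)=\{\eta\in\mathcal B^*:\langle\eta,w-y\rangle\le0\quad\forall w\in K(y)\},$$
and put $N(y)=\emptyset$ at all other points. Given a maximal monotone $F$ with domain $\mathcal B$ and $f\in\mathcal B^*$, we study the quasi-variational inequality (QVI)
$$f\in F(y)+N(y). \tag{1}$$
A continuous convex term $\varphi$, if known exactly, is included by replacing $F$ with $F+\partial\varphi$.

The following two conditions, taken from Giannessi and Khan (2000), are always in force.

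**(K1)** If $v_j\rightharpoonup v$ in $\Omega$, then $K(v)$ contains every weak cluster point of every sequence $w_j\in K(v_j)$, and each point of $K(v)$ is the strong limit of such a sequence.

**(K2)** The set $K_0=\bigcap_{v\in\Omega}K(v)$ contains a point $x_0$.

Our negative results also require:

**(K3)** There are $q_k\in K_0$ with $\|q_k\|\to\infty$ and $p_k:=q_k/\|q_k\|\rightharpoonup0$.

**Special cases.** Condition (K3) never holds in finite dimensions. For $1<p<\infty$ it holds in each of these situations.

(A) *Unilateral obstacles:* $K_0$ contains a translate of the positive cone of $L^p$ or $W^{1,p}$. Take bumps with shrinking supports.

(B) *Bilateral obstacles:* $K_0$ contains $\{w\in W_0^{1,p}:|w|\le1\}$. Take rapidly oscillating functions.

(C) *Boundary obstacles, or finitely many linear constraints:* $K_0$ contains an infinite-dimensional affine subspace.

For constant $K$, solvability alone makes Browder–Tikhonov regularization converge (Browder, 1966; Alber and Ryazantseva, 2006). Giannessi and Khan (2000, Theorem 4.2) assert that, under (K1) and (K2), solvability still implies that the regularized solutions are bounded. Their proof compares a regularized solution with a solution of the unregularized inequality on the same set $K(v)$. Solvability of (1) gives neither the existence of the latter nor a bound uniform in $v$.

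Later work proceeds under additional hypotheses. Ryazantseva (2007) treats QVIs of a special type. Khan, Tammer and Zălinescu (2015) prove convergence of bounded regularized solutions and give sufficient conditions for boundedness. Kanzow and Steck (2019) identify weak limits of approximate solutions under (K1). It is also known that solutions of QVIs are not lower stable in general (Lignola and Morgan, 2012), and that $N$ may fail to be monotone in very simple examples (Jardim, Sagastizábal and Solodov, 2026).

We ask *for which maps $K$ solvability does suffice*. We know of no earlier necessary condition. The question has two versions, and under (K3) we settle both.

- *All* regularized solutions are bounded, for all admissible solvable data, exactly when $N$ is the normal cone of a fixed convex set (Theorem 4.1).
- In a Hilbert space, *some* regularized solutions are bounded, for all such data and all centres of regularization, exactly when the implicit projection defined below is nonexpansive. In that case suitably chosen regularized solutions approach the solution set in norm (Theorems 4.2 and 4.3).

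In particular, the assertion quoted above is false. It fails even for moving sets with an arbitrarily small Lipschitz constant (Example 4.1).

Section 2 collects definitions and known facts. Section 3 studies the implicit projection, and Section 4 contains the main theorems and examples.

## 2. Preliminaries

The duality map $J:\mathcal B\to\mathcal B^*$ is a continuous, strictly monotone bijection. The metric projection $P_C$ onto a closed convex set satisfies $y=P_Cz$ iff $J(z-y)\in N_C(y)$, where $N_C$ is the normal cone. Weak convergence together with convergence of norms implies strong convergence. We write $\mathcal G(A)$ for the graph of $A$. A Hilbert space is denoted by $\mathcal H$ and identified with its dual, and its norm is written $|\cdot|$.

**DEFINITION 2.1** *The* implicit projection *of $K$ is*
$$\Pi(z)=\{y\in\Omega:y=P_{K(y)}z\}=\{y:J(z-y)\in N(y)\}.$$
*It is* nonexpansive *if $\operatorname{dist}(x,\Pi(z'))\le\|z-z'\|$ for all $z,z'$ and all $x\in\Pi(z)$. The map $K$ is* variational *if $N=N_C$ for some closed convex set $C$.*

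**DEFINITION 2.2** *A set $\mathcal M\subseteq\mathcal H\times\mathcal H$ has a* fold *at $(x,n)\in\mathcal M$ if there are $a,b\in\mathcal H$ and $C>0$ such that $\langle a,b\rangle>0$ and*
$$\langle a,y-x\rangle+\langle b,\eta-n\rangle\le C\big(|y-x|^2+|\eta-n|^2\big)\qquad\forall(y,\eta)\in\mathcal M. \tag{2}$$

It is enough that (2) hold near $(x,n)$, since $C$ may be increased. Absence of folds is the proximal form of positive semidefiniteness of the coderivative. Chieu, Lee, Mordukhovich and Nghia (2016) combine that property with hypomonotonicity to characterize maximal monotonicity. No hypomonotonicity is assumed here.

If $\langle a,b\rangle>0$, then
$$Tw=\frac{\langle a,w\rangle}{\langle a,b\rangle}\,a+w-\frac{\langle b,w\rangle}{|b|^2}\,b \tag{3}$$
defines a bounded, symmetric, strongly monotone operator with $Tb=a$.

We use four known results.

**(F1)** A maximal monotone $A$ with domain $\mathcal B$ is locally bounded and has weakly compact values. If $\zeta_j\in A(v_j)$, $v_j\rightharpoonup v$, $\zeta_j\rightharpoonup\zeta$ and $\limsup\langle\zeta_j,v_j-v\rangle\le0$, then $\zeta\in A(v)$ and $\langle\zeta_j,v_j\rangle\to\langle\zeta,v\rangle$ (Browder and Hess, 1972; Zeidler, 1990).

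**(F2)** Let $\Phi$ be proper, lower semicontinuous (l.s.c.) and bounded below on a Hilbert space, and let $t>0$. There are $\bar w,w'$ and $\kappa>0$ such that $\bar w$ minimizes $\Phi+\kappa|\cdot-w'|^2$, $\Phi(\bar w)\le\inf\Phi+t$ and $2\kappa|\bar w-w'|\le t/2$ (Borwein and Preiss, 1987).

**(F3)** Let $D$ be convex and weakly compact, and let $\Lambda$ be convex. If a real function $L(\xi,\lambda)$ is convex and l.s.c. in $\xi\in D$ and concave in $\lambda\in\Lambda$, then $\min_D\sup_\Lambda L=\sup_\Lambda\min_DL$ (Fan, 1953).

**(F4)** The conjugate of a proper, l.s.c., $\gamma$-strongly convex function on $\mathcal H$ is differentiable. Its gradient $\xi(y)$ is the maximizer in the definition of the conjugate, and $\langle\xi(y)-\xi(y'),y-y'\rangle\ge\gamma|\xi(y)-\xi(y')|^2$ (Bauschke and Combettes, 2017).

## 3. Auxiliary results

**PROPOSITION 3.1** *(i) The graph $\mathcal G(N)$ is norm closed, and each $\Pi(z)$ is nonempty and norm compact.*

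*(ii) Assume (K3). Let $t>0$ and $y_k\in\Pi(z+tp_k)$. Then $v_k=y_k-tp_k$ satisfies $\|z-v_k\|\le\|z\|+\|x_0\|$ for large $k$, and a subsequence of $(v_k)$ converges strongly to a point of $\Pi(z)$.*

*Proof.* (i) Closedness follows directly from (K1). Let $v_j\rightharpoonup v$ and $y_j=P_{K(v_j)}z$, so that $\|z-y_j\|\le\|z-x_0\|$. By (K1), weak cluster points of $(y_j)$ lie in $K(v)$, and $\limsup\|z-y_j\|\le\|z-w\|$ for every $w\in K(v)$. Hence $y_j\to P_{K(v)}z$.

Thus $v\mapsto P_{K(v)}z$ is a continuous compact self-map of $\{v\in\Omega:\|z-v\|\le\|z-x_0\|\}$. Its fixed point set $\Pi(z)$ is compact, and it is nonempty by Schauder's theorem.

(ii) Put $s_k=t/\|q_k\|$. For large $k$ and $w\in K(y_k)$, the point $(1-s_k)w+s_kq_k=(1-s_k)w+tp_k$ lies in $K(y_k)$. Therefore
$$\|z-v_k\|\le\|z-(1-s_k)w\|\qquad\forall w\in K(y_k).$$
The choice $w=x_0$ gives the bound. Along a subsequence, $v_k\rightharpoonup y$. Then $y_k\rightharpoonup y$, so $y\in K(y)$. By (K1), $\limsup\|z-v_k\|\le\|z-w\|$ for all $w\in K(y)$. Hence $y=P_{K(y)}z$ and $v_k\to y$. ■

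**PROPOSITION 3.2** *$K$ is variational iff $N$ is monotone.*

*Proof.* Normal cones are monotone. Conversely, let $N$ be monotone, and let $C$ be the closed convex hull of its domain. Since $0\in N(y)$ on that domain, monotonicity gives $\mathcal G(N)\subseteq\mathcal G(N_C)$.

Let $n\in N_C(x)$, $z=x+J^{-1}n$ and $y\in\Pi(z)$. Then $J(z-y)\in N_C(y)$, so $y=P_Cz=x$. Thus $n\in N(x)$. ■

The next statement is a version of the limit argument of Giannessi and Khan (2000).

**PROPOSITION 3.3** *Let $A$ be maximal monotone with domain $\mathcal B$.*

*(i) If $\zeta_j\in A(v_j)$, $(v_j)$ is bounded and $\sup_j\langle\zeta_j,v_j-x_0\rangle<\infty$, then $(\zeta_j)$ is bounded.*

*(ii) Let $\eta_j\in N(y_j)$, $\zeta_j\in A(v_j)$, $y_j\rightharpoonup y$, $v_j-y_j\to0$ and $\eta_j+\zeta_j\to0$. Suppose that $(\zeta_j)$ is bounded, which is automatic if $v_j=y_j$. Then $0\in A(y)+N(y)$ and $\limsup\langle\zeta_j,y_j-y\rangle\le0$.*

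*Proof.* (i) Let $A$ be bounded by $M$ on the ball of radius $\rho$ about $x_0$. Monotonicity gives
$$\rho\|\zeta_j\|\le\langle\zeta_j,v_j-x_0\rangle+M(\|v_j-x_0\|+\rho).$$

(ii) If $v_j=y_j$, part (i) applies because $\langle\eta_j,y_j-x_0\rangle\ge0$. In general, (K1) gives $y\in K(y)$. For $w\in K(y)$ it also gives $w_j\in K(y_j)$ with $w_j\to w$. From $\langle\eta_j,w_j-y_j\rangle\le0$ we obtain $\limsup\langle\zeta_j,v_j-w\rangle\le0$.

Take $w=y$, and pass to a subsequence with $\zeta_j\rightharpoonup\zeta$. By (F1), $\zeta\in A(y)$ and $\langle\zeta_j,v_j\rangle\to\langle\zeta,y\rangle$. Hence $\langle\zeta,y-w\rangle\le0$ for all $w\in K(y)$. ■

In particular, the solution set of (1) is weakly sequentially closed. If it is nonempty, it contains points nearest to any given point.

For the rest of this section, $\mathcal B=\mathcal H$. The next proof follows the pattern of coderivative criteria for Lipschitz behaviour (Mordukhovich, 1993).

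**PROPOSITION 3.4** *Let $\mathcal M\subseteq\mathcal H\times\mathcal H$ be closed and without folds. For all $(x,n)\in\mathcal M$, $z\in\mathcal H$ and $\delta>0$ there is $(y,\eta)\in\mathcal M$ with $y+\eta=z$ and $\langle y-x,\eta-n\rangle\ge-\delta$.*

*Proof.* Use the coordinates $s=y+\eta$ and $d=y-\eta$, and let $(s_0,d_0)$ correspond to $(x,n)$. For $t>0$, apply (F2) to the function equal to
$$(1+t)|s-z|+\sqrt{t^2+|d-d_0|^2}$$
on $\mathcal M$ and to $+\infty$ elsewhere. Let $(\bar s,\bar d)$ be the point obtained.

Suppose that $\bar s\ne z$. The displayed expression, plus the quadratic term from (F2), is then of class $C^2$ near $(\bar s,\bar d)$. Its gradient $-(\sigma,\omega)$ at that point satisfies $|\sigma|\ge1+t/2>|\omega|$. By minimality, at nearby points of $\mathcal M$,
$$\langle\sigma,s-\bar s\rangle+\langle\omega,d-\bar d\rangle\le C\big(|s-\bar s|^2+|d-\bar d|^2\big).$$
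This is a fold with $a=\sigma+\omega$ and $b=\sigma-\omega$, because $\langle a,b\rangle=|\sigma|^2-|\omega|^2>0$.

Hence $\bar s=z$, and comparison with $(s_0,d_0)$ gives $|\bar d-d_0|\le(1+t)|z-s_0|+2t$. The corresponding pair satisfies $4\langle y-x,\eta-n\rangle=|z-s_0|^2-|\bar d-d_0|^2$. It remains to take $t$ small. ■

**PROPOSITION 3.5** *The following are equivalent:*

*(a) $\Pi$ is nonexpansive;*

*(b) $\mathcal G(G+N)$ has no fold, for every monotone Lipschitz $G:\mathcal H\to\mathcal H$;*

*(c) $\mathcal G(N)$ has no fold.*

*If these conditions hold and $\Pi$ is single-valued, then $K$ is variational.*

*Proof.* (a)⇒(b). Suppose there is a fold, with vectors $a,b$, at $(x,\mu)$, where $\mu=G(x)+n$ and $n\in N(x)$. Take $T$ from (3). For $s>0$ put
$$E(y)=y-\lambda\big(G(y)+T(y-x)-\mu-sb\big).$$
Fix $\lambda>0$ so small that $E$ is a contraction. Its constant $q<1$ does not depend on $s$.

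We use the iteration of Nadler (1969). Start from $y_0=x\in\Pi(x+\lambda n)$, and note that $E(x)=x+\lambda n+\lambda sb$. By (a) and compactness of the values of $\Pi$, there are $y_{k+1}\in\Pi(Ey_k)$ with
$$|y_{k+1}-y_k|\le q^k\lambda s|b|.$$
The limit $y$ satisfies $y\in\Pi(Ey)$ and $|y-x|=O(s)$. Consequently $\mu+sb-T(y-x)\in G(y)+N(y)$. Substituting this pair in the fold inequality and using $Tb=a$, we get $s|b|^2\le O(s^2)$. This is false for small $s$.

(b)⇒(c). Take $G=0$.

(c)⇒(a). Let $x\in\Pi(z)$ and $z'\in\mathcal H$. Proposition 3.4 and compactness of $\Pi(z')$ give $y\in\Pi(z')$ with
$$\langle y-x,(z'-y)-(z-x)\rangle\ge0.$$
Hence $|y-x|\le|z'-z|$.

If $\Pi$ is single-valued, the last displayed inequality says that $N$ is monotone. Proposition 3.2 then applies. ■

The next result replaces the usual comparison between a solution and a regularized solution. It does not require $N$ to be monotone.

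**PROPOSITION 3.6** *Let $\Pi$ be nonexpansive, and let $A$ be maximal monotone with domain $\mathcal H$. If $r\in A(x)+N(x)$ and $u\in\mathcal H$, then there is $y$ with*
$$u-y\in A(y)+N(y),\qquad\langle y-x,\,y-u+r\rangle\le0.$$

*Proof.* Write $r=\zeta+n$ with $\zeta\in A(x)$ and $n\in N(x)$. For $0<\lambda\le1$ define
$$V_\lambda=(I+\lambda(A-\zeta))^{-1},\qquad A_\lambda=\zeta+\lambda^{-1}(I-V_\lambda).$$
The map $V_\lambda$ is nonexpansive and fixes $x$. The map $A_\lambda$ is monotone and Lipschitz, with $A_\lambda(x)=\zeta$ and $A_\lambda(y)\in A(V_\lambda y)$.

The graph of $A_\lambda+N$ is closed and contains $(x,r)$. By Proposition 3.5 it has no fold. Proposition 3.4 therefore gives $y_\lambda$ such that, with $\zeta_\lambda=A_\lambda(y_\lambda)$,
$$\eta_\lambda:=u-y_\lambda-\zeta_\lambda\in N(y_\lambda),\qquad\langle y_\lambda-x,y_\lambda-u+r\rangle\le\lambda. \tag{4}$$
Thus $y_\lambda$ is bounded, and so is $v_\lambda=V_\lambda y_\lambda=y_\lambda-\lambda(\zeta_\lambda-\zeta)$. Since $\langle\eta_\lambda,y_\lambda-x_0\rangle\ge0$,
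$$\langle\zeta_\lambda,v_\lambda-x_0\rangle\le\langle u-y_\lambda,y_\lambda-x_0\rangle+\lambda|\zeta|^2/4.$$
By Proposition 3.3(i), $\zeta_\lambda$ is bounded. Hence $v_\lambda-y_\lambda\to0$ as $\lambda\to0$.

Let $y$ be a weak cluster point of $y_\lambda$ as $\lambda\to0$. Proposition 3.3(ii), applied to $A+I-u$, gives the required inclusion. The inequality follows from (4) by weak lower semicontinuity. ■

## 4. Regularization

Data $(F,f,F_j,f_j,\varepsilon_j)$ are called *admissible* if they satisfy the following conditions of Giannessi and Khan (2000).

**Assumption 4.1.** $F$ and $F_j$ are maximal monotone with domain $\mathcal B$. The Hausdorff distance between $F(y)$ and $F_j(y)$ is at most $\alpha_j\tau(\|y\|)$, where $\tau$ is continuous and grows at most linearly.

**Assumption 4.2.** $\|f-f_j\|\le\beta_j$, $\varepsilon_j\downarrow0$ and $(\alpha_j+\beta_j)/\varepsilon_j\to0$.

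The *regularized solutions* are the solutions of
$$f_j\in F_j(y)+\varepsilon_jR(y)+N(y). \tag{5}$$
In Theorem 4.1 we take $R=\nabla\|\cdot\|^m$ with $m>1$. After that, $\mathcal B=\mathcal H$ and $R(y)=y-u$, where $u$ is the *centre*. For these regularizers (5) is always solvable (Giannessi and Khan, 2000, Theorem 4.1, after a translation in the second case).

**THEOREM 4.1** *Assume (K1)–(K3), and fix $m>1$. The following are equivalent:*

*(a) for all admissible data for which (1) is solvable, every sequence of regularized solutions is bounded;*

*(b) the same holds whenever $f=0$ and $F_j=F=\partial g$, with $g$ convex and Lipschitz;*

*(c) $K$ is variational.*

*Proof.* (a)⇒(b) is trivial, and (c)⇒(a) is classical. Indeed, if $x$ solves (1) and $y_j$ solves (5), monotonicity of $F_j+N$ gives
$$m\|y_j\|^{m-1}(\|y_j\|-\|x\|)\le\langle Ry_j,y_j-x\rangle\le\frac{\alpha_j\tau(\|x\|)+\beta_j}{\varepsilon_j}\,\|y_j-x\|.$$

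Suppose now that (c) fails. We construct data violating (b).

*Step 1: moving a violation of monotonicity to infinity.* By Proposition 3.2, there are $n_i\in N(x_i)$, $i=1,2$, with $\langle n_1-n_2,x_1-x_2\rangle<0$. Put $z=x_1+J^{-1}n_1$. The continuous function
$$y\mapsto\min_{i=1,2}\langle J(z-y)-n_i,\,y-x_i\rangle$$
is negative everywhere: use $i=2$ at $y=x_1$, and strict monotonicity of $J$ elsewhere. On the compact set $\Pi(z)$ it is therefore at most $-3c$, for some $c>0$.

Apply Proposition 3.1(ii) for each $t\in\mathbb N$. Along the subsequence obtained there, $y_k$ converges weakly to some $y\in\Pi(z)$, and $J(z-v_k)\in N(y_k)$ converges strongly to $J(z-y)$. Choosing one large index $k(t)\ge t$ for each $t$, we obtain pairs $(z_t,\eta_t)\in\mathcal G(N)$ with
$$\|z_t-z-tp_{k(t)}\|\le\|z\|+\|x_0\|,\qquad\min_i\langle\eta_t-n_i,z_t-x_i\rangle\le-2c.$$
In particular, $\|z_t\|\to\infty$ and $z_t/\|z_t\|\rightharpoonup0$.

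There are an infinite set $I_0\subseteq\mathbb N$ and a pair $(x,n)=(x_i,n_i)$ for which one of the following holds for all $t\in I_0$:

- $\langle n,z_t-x\rangle\ge c$. In this case put $\nu=n$, $c_0=c$ and $\mu_t=0$.
- $\langle\eta_t,x-z_t\rangle\ge c$. In this case put $\nu=0$, $c_0=0$ and $\mu_t=\eta_t$.

Let $\ell_0(y)=c_0-\langle\nu,y-x\rangle$. In both cases $\nu\in N(x)$, $\mu_t\in N(z_t)$ and $\ell_0(z_t)\le0$ for $t\in I_0$.

*Step 2: a density statement.* For every infinite $I\subseteq I_0$, the functionals $w$ with $\sup_{t\in I}\langle w,z_t\rangle=\infty$ are dense in $\mathcal B^*$. Otherwise, by Baire's theorem, some closed set $\{w:\langle w,z_t\rangle\le l\ \ \forall t\in I\}$ contains a ball with centre $w$ and radius $r>0$. Then $\langle w,z_t\rangle+r\|z_t\|\le l$ for all $t\in I$, contrary to Step 1.

*Step 3: construction of $g$.* We proceed by induction on $j\ge1$, with $\varepsilon_0=1$. Pick $t_j\in I_{j-1}$ with $t_j\ge j$, and put $y_j=z_{t_j}$. Consider affine functions
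$$\ell_j(y)=\varepsilon_j-\langle w_j,y-y_j\rangle,\qquad\text{where}\quad\|w_j-s_j\mu_{t_j}-\varepsilon_jR(y_j)\|\le\varepsilon_j/j. \tag{6}$$
Choose first $s_j>0$, and then $\varepsilon_j\in(0,\varepsilon_{j-1}/2)$, so small that every $w_j$ allowed by (6) satisfies
$$\|w_j\|\le1,\qquad\ell_j(y_i)\le\varepsilon_i\quad(1\le i<j),\qquad\ell_j(x)\le c_0.$$
The last condition can be met because $\ell_j(x)=-s_j\langle\mu_{t_j},x-y_j\rangle+O(\varepsilon_j)$, and the first term is strictly less than $c_0$ in both cases. By Step 2, we can then choose $w_j$ so that $I_j=\{t\in I_{j-1}:\ell_j(z_t)\le0\}$ is infinite.

The function $g=\sup_{j\ge0}\ell_j$ is finite, convex and Lipschitz. By construction, $g(x)=\ell_0(x)$ and $g(y_j)=\ell_j(y_j)$. Hence $-\nu\in\partial g(x)$, so $x$ solves (1) with $F=\partial g$ and $f=0$.

Likewise $-w_j\in\partial g(y_j)$. Thus $y_j$ solves (5) with $F_j=F$ and $f_j=-w_j+\varepsilon_jR(y_j)+s_j\mu_{t_j}$. By (6) these data are admissible, whereas $\|y_j\|\to\infty$. ■

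Theorem 4.1 leaves open whether a good choice among the regularized solutions can save the method. The next two theorems decide this in Hilbert spaces.

**THEOREM 4.2** *Let $\mathcal B=\mathcal H$, assume (K1) and (K2), and let $\Pi$ be nonexpansive. Let the data be admissible, let (1) be solvable, and let $u\in\mathcal H$. Denote by $\mathcal S_u$ the set of solutions of (1) nearest to $u$. If $y_j$ is a solution of (5) nearest to $u$, then $\operatorname{dist}(y_j,\mathcal S_u)\to0$.*

*Proof.* Let $x\in\mathcal S_u$. Since $N(x)$ is a cone, there is
$$r_j\in\varepsilon_j^{-1}(F_j(x)-f_j)+N(x)\qquad\text{with}\quad|r_j|\le\frac{\alpha_j\tau(|x|)+\beta_j}{\varepsilon_j}.$$
Apply Proposition 3.6 with $A=\varepsilon_j^{-1}(F_j-f_j)$. It gives a solution of (5) in the ball having the segment $[x,u-r_j]$ as a diameter. Consequently
$$|y_j-u|\le|x-u|+2|r_j|,\qquad r_j\to0. \tag{7}$$

By (5), (7) and admissibility, there are $\zeta_j\in F(y_j)-f$ and $\eta_j\in N(y_j)$ with $\zeta_j+\eta_j\to0$. By Proposition 3.3(ii), the limit $y$ of any weakly convergent subsequence solves (1). Thus $|y-u|\ge|x-u|$. Together with (7), this shows that $y\in\mathcal S_u$ and that the subsequence converges strongly. ■

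**THEOREM 4.3** *Let $\mathcal B=\mathcal H$, assume (K1)–(K3), and suppose that $\Pi$ is not nonexpansive. Then there is an open half-space $U$ with the following property. For each $u\in U$ there is a convex $g:\mathcal H\to\mathbb R$, with bounded Lipschitz gradient, such that $0\in\nabla g(y)+N(y)$ has exactly one solution, while*
$$\inf\{|y|:\ 0\in\nabla g(y)+\varepsilon(y-u)+N(y)\}\to\infty\qquad\text{as }\varepsilon\downarrow0.$$

*Proof.* By Proposition 3.5, $\mathcal G(N)$ has a fold (2) at some $(x,n)$. Rescale so that $|a|=1$. Put
$$U=\{u:\langle b,u-x\rangle>0\},$$
and fix $u\in U$. We construct $g$ through its conjugate. One part of the conjugate makes the solution $x$ disappear under regularization. A second part removes all other solutions without disturbing the first.

*Step 1: the local part.* By (3), with $a$ and $b$ interchanged, there is a symmetric strongly monotone $T$ with $Ta=b$. Put $L_0=\|T\|+1$, $M=C(L_0^2+2)+1$ and
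$$\psi(\xi)=\langle x,\xi\rangle+\tfrac12\langle T\xi,\xi\rangle+M\langle a,\xi\rangle|\xi|^2.$$
Choose $\rho>0$ so small that, on $D=\{|\xi|\le2\rho\}$, the function $\psi$ is $\gamma$-strongly convex for some $\gamma>0$ and $|\nabla\psi(\xi)-x|\le L_0|\xi|$. Direct computation gives
$$\langle a,\nabla\psi(\xi)-x\rangle=\langle b,\xi\rangle+M\big(|\xi|^2+2\langle a,\xi\rangle^2\big).$$
Substituting in (2), we find, for $\xi\in D$ and $e\in\mathcal H$,
$$n-\xi-e\in N(\nabla\psi(\xi))\quad\Longrightarrow\quad|\xi|^2\le\langle b,e\rangle+2C|e|^2. \tag{8}$$

*Step 2: choice of directions.* After passing to a subsequence in (K3), we may assume that
$$|q_i|\ge4^i,\qquad|\langle p_i,n\rangle|\le4^{-i},\qquad|\langle p_l,p_i\rangle|\le4^{-i}\quad(l<i).$$
Then, for $\lambda\in\ell^2$,
$$\tfrac23\sum\lambda_i^2\le\Big|\sum\lambda_ip_i\Big|^2\le\tfrac43\sum\lambda_i^2. \tag{9}$$
Let $H_j$ be the closed span of $\{p_i:i\ge j\}$. By (9), any bounded sequence $t_j\in H_j$ is weakly null. Put $M_0=\sup_{|\xi|\le\rho}|\nabla\psi(\xi)|$.

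We select indices $i_1<i_2<\cdots$ and write $e_k=p_{i_k}$. Suppose that $e_1,\dots,e_{k-1}$ have been chosen, and consider the compact set
$$Z_k=\Big\{\sum_{l<k}\lambda_le_l:0\le\lambda_l\le1\Big\}.$$
We claim that, for all large $j$, the conditions
$$\begin{gathered}
y=\nabla\psi(\xi)+d+t,\qquad|y|\le M_0+k,\qquad|\xi|\le\rho,\qquad d\in Z_k,\\
t\in H_j,\qquad\langle t,\xi\rangle\ge0,\qquad0\le\varepsilon\le1,\qquad n-\xi-\varepsilon(y-u)\in N(y)
\end{gathered} \tag{10}$$
imply $\langle p_j,\xi\rangle<4^{-k}$.

If not, then for infinitely many $j$ there are $(y_j,\xi_j,d_j,t_j,\epsilon_j)$ satisfying (10) with $\langle p_j,\xi_j\rangle\ge4^{-k}$. We may assume that $y_j\rightharpoonup y$, $\xi_j\rightharpoonup\xi$ and $d_j\to d$. The $t_j$ are bounded, so $t_j\rightharpoonup0$.

By (K1), $y\in K(y)$, and there are $w_j\in K(y_j)$ with $w_j\to y$. Testing the inclusion in (10) with $w_j$ gives
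$$\langle\xi_j,y_j-y\rangle+\epsilon_j|y_j-y|^2\le o(1).$$
Since $\langle t_j,\xi_j\rangle\ge0$ and $\langle t_j,\xi\rangle\to0$, it follows that
$$\gamma|\xi_j-\xi|^2\le\langle\xi_j-\xi,\nabla\psi(\xi_j)-\nabla\psi(\xi)\rangle=\langle\xi_j-\xi,y_j-y\rangle-\langle\xi_j-\xi,t_j\rangle+o(1)\le o(1).$$
Thus $\xi_j\to\xi$, and so $\langle p_j,\xi_j\rangle\to0$. This contradiction proves the claim. Take for $i_k$ any such large $j$ exceeding the earlier indices.

*Step 3: the potential.* Define
$$\theta(\xi)=(|\xi|-\rho)_+^2,\qquad c_k(\xi)=\langle e_k,\xi\rangle-4^{-k}+2^{-k}\theta(\xi),\qquad h(\xi)=\sum_k c_k(\xi)_+.$$
The function $h$ is convex, l.s.c. and nonnegative, and $h(0)=0$. Put
$$g(y)=\max_{\xi\in D}\{\langle\xi,y\rangle-\psi(\xi)-h(\xi)\}-\langle n,y\rangle.$$
By (F4), $\nabla g(y)=\xi(y)-n$, where $\xi(y)\in D$ is the maximizer. This gradient is bounded and Lipschitz. Since $\nabla\psi(0)=x$, we have $\xi(x)=0$. Hence $0\in\nabla g(x)+N(x)$.

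To describe $\xi(y)$, let $\Lambda=\{\lambda\in\ell^2:0\le\lambda_k\le1\}$ and
$$L(\xi,\lambda)=\psi(\xi)-\langle\xi,y\rangle+\sum_k\lambda_kc_k(\xi).$$
Then $\sup_\Lambda L(\xi,\cdot)=\psi(\xi)-\langle\xi,y\rangle+h(\xi)$.

For $p=\sum\lambda_ke_k\ne0$, the choice $\xi=-\rho p/|p|$ shows that $\min_DL(\cdot,\lambda)\le\mathrm{const}-\rho|p|$. By (9), the concave upper semicontinuous function $\lambda\mapsto\min_DL(\cdot,\lambda)$ therefore attains its maximum on $\Lambda$, say at $\lambda$. By (F3), $(\xi,\lambda)$ is a saddle point, where $\xi=\xi(y)$.

Maximality in $\lambda$ gives $\lambda_k=1$ if $c_k(\xi)>0$, and $\lambda_k=0$ if $c_k(\xi)<0$. Since $\lambda\in\ell^2$,
$$c_k(\xi)>0\quad\text{for only finitely many }k. \tag{11}$$
If $|\xi|\le\rho$, then $\xi$ is interior to $D$, and both $\theta$ and $\nabla\theta$ vanish at $\xi$. In that case minimality in $\xi$ gives
$$y=\nabla\psi(\xi)+\sum_k\lambda_ke_k,\qquad\text{with }\lambda_k=0\text{ whenever }\langle e_k,\xi\rangle<4^{-k}. \tag{12}$$

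*Step 4: the multipliers vanish.* Let $0\le\varepsilon\le1$ and $0\in\nabla g(y)+\varepsilon(y-u)+N(y)$. Suppose that $\xi=\xi(y)$ satisfies $|\xi|\le\rho$.

For each $k$ with $|y|\le M_0+k$, formula (12) shows that (10) holds with
$$j=i_k,\qquad d=\sum_{l<k}\lambda_le_l,\qquad t=\sum_{l\ge k}\lambda_le_l.$$
Step 2 and (12) then give $\lambda_k=0$.

Let $k$ be the least positive integer with $|y|\le M_0+k$. We have just shown that $\lambda_l=0$ for all $l\ge k$, so (12) gives $|y|\le M_0+k-1$. This forces $k=1$, and hence $\lambda=0$. By (12) and (8),
$$y=\nabla\psi(\xi),\qquad|\xi|^2\le\varepsilon\langle b,y-u\rangle+2C\varepsilon^2|y-u|^2. \tag{13}$$

*Step 5: uniqueness.* Let $0\in\nabla g(y)+N(y)$. Put $\xi=\xi(y)$ and $\eta=n-\xi\in N(y)$. Since $q_{i_k}\in K(y)$, we have $\langle\eta,q_{i_k}\rangle\le\langle\eta,y\rangle$. Therefore
$$\langle e_k,\xi\rangle\ge-\big(1+|\langle\eta,y\rangle|\big)4^{-k}.$$
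If $|\xi|>\rho$, then $\theta(\xi)>0$, and so $c_k(\xi)>0$ for all large $k$. This contradicts (11). Hence $|\xi|\le\rho$, and (13) with $\varepsilon=0$ gives $\xi=0$ and $y=x$.

*Step 6: divergence.* Suppose that $0\in\nabla g(y_j)+\varepsilon_j(y_j-u)+N(y_j)$, with $\varepsilon_j\downarrow0$ and $(y_j)$ bounded. By Proposition 3.3(ii) and Step 5, $y_j\rightharpoonup x$ and $\limsup\langle\xi(y_j),y_j-x\rangle\le0$. By (F4), $\xi(y_j)\to0$.

Thus (13) applies for large $j$. Its first part shows that $y_j\to x$. Dividing its second part by $\varepsilon_j$ and passing to the limit gives $\langle b,x-u\rangle\ge0$. This contradicts $u\in U$. ■

**COROLLARY 4.1** *Let $\mathcal B=\mathcal H$ and assume (K1)–(K3). The following are equivalent:*

*(a) $\Pi$ is nonexpansive;*

*(b) for every centre and all admissible data for which (1) is solvable, the regularized solutions nearest to the centre approach the solution set in norm;*

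*(c) for every centre and every uniquely solvable problem with $f=0$ and $F$ a bounded Lipschitz gradient of a convex function, there is a bounded sequence of regularized solutions with exact data and $\varepsilon_j\downarrow0$.*

*If $\Pi$ is single-valued, these conditions hold iff $K$ is variational. This applies in particular when $\Omega=\mathcal H$ and $K(v)=C+c(v)$, with $c$ a strict contraction.*

*Proof.* The equivalence follows from Theorems 4.2 and 4.3. The second assertion follows from Proposition 3.5, since $\Pi=P_C$ when $N=N_C$. For moving sets, $\Pi(z)$ is the fixed point set of the contraction $y\mapsto z-(I-P_C)(z-c(y))$. ■

**REMARK 4.1** Suppose that $\Omega=\mathcal H$ and that, for some $e\ne0$, we have $K(v+te)=K(v)=K(v)+te$ for all $v$ and $t$. Then the conclusion of Theorem 4.3 holds for *every* centre.

Indeed, $N(y+te)=N(y)\subseteq e^\perp$, and (2) gives $\langle a,e\rangle=0$. Hence there is a fold at $(x+te,n)$, with vectors $a$ and $b+se$, for all real $s,t$. Given $u$, choose $t$ and then $s$ so that $\langle b+se,u-x-te\rangle>0$.

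**REMARK 4.2** In general some centres must be excluded. In $\ell^2$, let $e$ be the first unit vector, let $Q=\operatorname{diag}(1/i)$, and put $K(v)=\{w:w_1\le1+2|Q(v-e)|\}$. Then (K1)–(K3) hold and
$$\mathcal G(N)=(\ell^2\times\{0\})\cup(\{e\}\times\mathbb R_+e).$$
The map $\Pi$ is not nonexpansive, since $\Pi(2e)=\{e,2e\}$, while $\Pi(z)=\{z\}$ off the line $\mathbb Re$.

Nevertheless, with centre $0$ and exact data, every solvable problem has bounded regularized solutions. If $f$ lies in the range of $F$, the unconstrained regularized solutions will do. Otherwise $f-\lambda e\in F(e)$ for some $\lambda>0$, and $e$ solves (5) whenever $\varepsilon_j\le\lambda$.

**EXAMPLE 4.1** *(An implicit boundary obstacle.)* Let $\Xi$ be a bounded smooth domain with boundary $\Gamma$, and let $\Omega=\mathcal H=H^1(\Xi)$. Put
$$K(v)=\Big\{w:\ w\ge-\omega\Big(\int_\Xi v\Big)\ \text{ on }\Gamma\Big\},$$
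where $\omega\ge0$ is any nonconstant function with Lipschitz constant less than $1/|\Xi|$. This is a moving set with a completely continuous contraction $c$, and $K_0\supseteq H^1_0(\Xi)$. Hence (K1)–(K3) hold.

Choose $s_1,s_2$ with $\omega(s_1)<\omega(s_2)$. Choose $v_i$ with integral $s_i$ and constant trace $-\omega(s_i)$. The functional $\eta:w\mapsto-\int_\Gamma w$ belongs to $N(v_1)$, and $0\in N(v_2)$. Since $\langle\eta,v_1-v_2\rangle<0$, the map $K$ is not variational.

Remark 4.1 applies with any nonzero $e\in H_0^1(\Xi)$ of mean zero. Thus, already for centre $0$ and exact data, there is a uniquely solvable problem all of whose regularized solutions diverge. This contradicts Theorem 4.2 of Giannessi and Khan (2000), and also the last assertion of their Theorem 4.3. The operator we construct is abstract; we do not claim that it is a differential operator.

**EXAMPLE 4.2** *(The two criteria differ.)* In $\ell^2$, let $K(v)=\{w:w_1\le\max(v_1,0)\}$, which satisfies (K1)–(K3). Then $\Pi(z)=\{P_{C_t}z:t\ge0\}$, where $C_t=\{w:w_1\le t\}$. This map is nonexpansive but not single-valued. Hence Theorem 4.2 applies, while statement (a) of Theorem 4.1 fails.

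In Example 4.2 the QVI is a union of variational inequalities, in the spirit of the reproducible maps of Aussel and Sagratella (2017). The last example shows that Theorem 4.2 does not reduce to that situation.

**EXAMPLE 4.3** Let $\Omega=\mathcal H=\mathbb C\times\ell^2$, regarded as a real space, and write $w'$ for the first component of $w$. The limaçon $\chi(t)=e^{2it}+\frac12e^{it}$ has positive curvature and one transversal double point. Its outer unit normal $\nu(t)$ satisfies $\langle\nu(t),\chi(t)\rangle>0$. Put
$$K(v)=\{w:\langle\nu(t),w'-\chi(t)\rangle\le2|v'-\chi(t)|\quad\forall t\}.$$
The origin satisfies these constraints with a uniform margin, and (K1)–(K3) follow. Every $y$ lies in $K(y)$, and $N(y)$ is the convex cone generated by those $\nu(t)$ for which $\chi(t)=y'$. It equals $\{0\}$ if there is no such $t$.

Near each of its points, $\mathcal G(N)$ contains a neighbourhood of that point in some $\mathcal G(N_{C'\times\ell^2})$. One may take for $C'$ the whole plane, the convex hull of a short arc, or the double point. Normal cone graphs have no folds by Proposition 3.5, so $\mathcal G(N)$ has none. Therefore $\Pi$ is nonexpansive.

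On the other hand, suppose that $\mathcal G(N_C)\subseteq\mathcal G(N)$ and that $N_C$ has a nonzero element at a point over the outer loop, other than the double point. Then $C=C'\times\ell^2$, and the boundary of $C'$ lies in the limaçon. The set $C'$ is neither a point nor a segment, so its boundary is a Jordan curve, which must be the outer loop. That loop is not convex. Hence $\mathcal G(N)$ is not a union of normal cone graphs.
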